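# Lower and upper bounds regarding the cost of pooling Gaussian gated mixture of linear experts models

Claude

*Autonomous unpublished manuscript*

### Abstract

Any $q$ Gaussian gated mixture of linear experts (MoLE) models can be pooled into one, by a construction that multiplies their numbers of experts. This is the basis of the universal approximation theorem for multiple-output MoLE models. We prove that no construction can pool at polynomial cost, even when a constant uniform error is allowed. We exhibit $q$ models on a cube, with dimension, size and Lipschitz constants polynomial in $q$. Any single model that approximates all of them, or their sum, to within $1/2$ must satisfy $\log(2n)\log(S+q)\ge cq^{1/3}$, where $n$ is its number of experts and $S$ is the steepness of its gates. The gates may have full covariance matrices, and the mixing proportions and expert coefficients are unrestricted. We also prove that the obstruction is confined to the worst case: under any input distribution, $\exp(O(\log^3q))$ experts suffice outside an event of small probability.

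**Keywords:** artificial neural network; Gaussian gating; lower bound; mean function; mixture of experts; multiple-output

## 1 Introduction

A mixture of experts model averages the predictions of several simple models, with weights that depend on the input (Jacobs et al., 1991). Let $\mathbb X\subset\mathbb R^p$ be a compact input space, let $\mathbb R^q$ be the output space, and write $[n]=\{1,\dots,n\}$. The mean function of a mixture of linear experts (MoLE) model with $n$ experts and Gaussian gates (Xu et al., 1995) is

$$
m(x)=\sum_{z=1}^n\mathrm{Gate}_z(x)\,[a_z+\mathbf B_z^\top x],\qquad
\mathrm{Gate}_z(x)=\frac{\pi_z\phi_p(x;\mu_z,\Sigma_z)}{\sum_{\zeta=1}^n\pi_\zeta\phi_p(x;\mu_\zeta,\Sigma_\zeta)},
$$

where $\pi_z>0$ and $\phi_p(\cdot;\mu,\Sigma)$ is the normal density. We call such a function a *model*. Its *steepness* is

$$
S=\max_{z,\zeta\in[n]}\ \sup_{x\in\mathbb X}\left|\nabla\log\frac{\mathrm{Gate}_z(x)}{\mathrm{Gate}_\zeta(x)}\right|,
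$$

where $|\cdot|$ is the Euclidean norm. On $[-1,1]^p$ we have $S\le2\max_z\|\Sigma_z^{-1}\|(\sqrt p+|\mu_z|)$. The steepness does not involve $\pi_z$, $a_z$ or $\mathbf B_z$. Soft-max gates are the special case of equal covariance matrices.

Single-output models are uniformly dense in the continuous functions (Wang & Mendel, 1992). Rates for smooth targets were given by Zeevi et al. (1998) and Jiang & Tanner (1999). Nguyen et al. (2019) extended denseness to multiple outputs by approximating each output separately and then pooling the resulting models under one gate. Their construction turns $q$ models with $n_0$ experts each into a model with $n_0^q$ experts, and they left open how the error depends on $q$ and $n$.

Whether this argument can explain the success of models of realistic size depends on whether the growth to $n_0^q$ is avoidable. The same question arises in multi-task learning, as the choice between one shared gate and one gate per task (Ma et al., 2018).

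Lower bounds of this kind are known when the gating scores are affine. Boix-Adsera & Rigollet (2025) separate architectures with different numbers of active experts under hard linear routing. Usami et al. (2026) show that fusing soft-max heads exactly, or to small global uniform error, can have exponential cost. Affine scores are also accessible to matrix rank methods (Forster, 2002; Razborov & Sherstov, 2010), since the kernel $\exp[b^\top(x+x')]$ has rank one. For unnormalized sums of Gaussians, Wei et al. (2026) prove exponential lower bounds for the approximation of tensor powers in $L^2(\mathbb R^p)$.

These results do not cover Gaussian gated models, for three reasons. A Gaussian with a full covariance matrix does not give a kernel of low rank. The region in which one gate dominates need not be convex or connected. Finally, large expert coefficients can cancel, so a model can be complicated even where its gates are nearly constant. To our knowledge, no superpolynomial lower bound was known for approximating an explicit, polynomially Lipschitz function on a cube to constant error by such models.

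Theorem 2 gives such a bound, for targets that are tuples or sums of small models. Pooling $q$ models can require $\exp(cq^{1/3}/\log q)$ experts when the gates have polynomial steepness, and $\exp(cq^{1/6})$ experts even when the steepness may be as large as $\exp(q^{1/6})$. Theorem 3 shows that cancellation removes most of this cost if an event of small probability is ignored. Thus one gate per output is far more economical in the uniform norm, but its advantage in probability is at most quasi-polynomial.

Section 2 collects the known results that we use. The theorems are stated in Section 3 and proved in Section 4. Section 5 discusses their scope, and the Appendix contains the proofs of the lemmas.

## 2 Preliminary results

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and "large" means larger than an absolute constant. A *quadratic* is a real polynomial of degree at most two. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

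The models with $n$ experts are exactly the functions

$$
m(x)=\frac{\sum_{z=1}^n\ell_z(x)e^{h_z(x)}}{\sum_{z=1}^ne^{h_z(x)}},\tag{1}
$$

where the experts $\ell_z$ are affine and the scores $h_z$ are arbitrary quadratics. Indeed, subtracting a large multiple of $|x|^2$ from every score makes each $e^{h_z}$ proportional to a normal density and leaves the gates unchanged.

The next result is contained in the proof of Nguyen et al. (2019, Lem. 2). It is stated there for constant experts. Placing the ratios (1) over a common denominator gives the linear case, and the bound on the steepness, in the same way.

**Theorem 1.** *The sum of $H$ models, each with at most $n$ experts and steepness at most $S$, is a model with at most $n^H$ experts and steepness at most $HS$.*

We also use the following standard facts.

**[F1]** If $V$ is a standard normal vector and $f$ is $\theta$-Lipschitz, then $\operatorname{Var}f(V)\le\theta^2$ and $\mathbb P(|f(V)-\mathbb Ef(V)|>t)\le2e^{-t^2/(2\theta^2)}$ (Boucheron et al., 2013).

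**[F2]** Marginals of log-concave functions are log-concave (Prékopa, 1973). A nonnegative random variable with a log-concave density has standard deviation at most its mean (Karlin et al., 1961).

**[F3]** Let $\gamma$ be a normal law with identity covariance, and let $\gamma(E)>0$. The eigenvalues $s_i$ of the covariance of $\gamma(\cdot\mid E)$ satisfy $\sum_i(s_i-1-\log s_i)\le2\log[1/\gamma(E)]$. This follows from the maximum entropy property of normal laws.

**[F4]** A real polynomial $f$ of degree at most $s$ satisfies $\max_{[0,1]}|f'|\le2s^2\max_{[0,1]}|f|$ (Markov's inequality). For an odd prime $g$ and an integer $\omega$, the Legendre symbol satisfies $|\sum_{a=0}^{g-1}(\frac ag)e^{2\pi\mathrm i\omega a/g}|\le\sqrt g$ (Gauss sums).

**[F5]** For $N\ge1$ and $\delta\in(0,1/2)$, there are random sets $I_1,\dots,I_r\subseteq[N]$, with $r\le C\log(2N)\log(1/\delta)$, that have the following property. For each $b\in\{0,1\}^N$, the product $\prod_{l=1}^r(1-\sum_{i\in I_l}b_i)$ equals $\mathbf 1\{b=0\}$ with probability at least $1-\delta$ (Aspnes et al., 1994).

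## 3 Main results

Let $d=q^4$, $p=qd$ and $\mathbb X=[-1,1]^p$, and split $x$ into blocks $x^{(1)},\dots,x^{(q)}\in[-1,1]^d$. Let $g$ be the least prime exceeding $(180d)^2$, and put $M=gp^{22}$. Let $\mathcal R$ be the set of integers congruent to a nonzero square modulo $g$. For $y\in[-1,1]^d$, define

$$
u(y)=\frac{1+\sum_{i=1}^d(-1)^i\sum_a\exp[4i-32d(My_i-a)^2]}{1+\sum_{i=1}^d\sum_a\exp[4i-32d(My_i-a)^2]},\tag{2}
$$

where $a$ ranges over $\mathcal R\cap[-M,M]$. Put $u_j(x)=u(x^{(j)})$ for $j\in[q]$.

By (1), each $u_j$ is a model whose experts are the constants $\pm1$. Its number of experts, steepness and Lipschitz constant are at most $q^C$. By Theorem 1, the tuple $(u_1,\dots,u_q)$ and the sum $\sum_ju_j$ are models with at most $\exp(Cq\log q)$ experts and steepness at most $q^C$.

**Theorem 2.** *Let $q$ be large, and let $m$ be a model on $\mathbb X$ with $n$ experts and steepness $S$. Suppose that either*

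*(a) $m$ has $q$ outputs and $\|m_j-u_j\|_\infty\le1/2$ for every $j\in[q]$, or*

*(b) $m$ has one output and $\|m-\sum_{j=1}^qu_j\|_\infty\le1/2$.*

*Then*

$$
\log(2n)\,\log(S+p)>\frac{q^{1/3}}{200}.
$$

In particular, $\max(n,S)\ge\exp(cq^{1/6})$. Allowing a few gates does not remove the difficulty. By Theorem 1, if a sum of $H$ models of polynomial size and steepness satisfies (a) or (b), then $H=\Omega(q^{1/3}/\log^2q)$.

The second theorem applies to general models and to every input distribution.

**Theorem 3.** *Let $X$ be a random vector in any compact set $\mathbb X$, and let $\Lambda\ge2$. Let $u_1,\dots,u_q$ be any single-output models with at most $n_0$ experts and steepness at most $\Lambda$. Suppose that on $\mathbb X$ their experts are bounded by $1$ in absolute value and $|\log(\mathrm{Gate}_z/\mathrm{Gate}_\zeta)|\le\Lambda$. Let $\epsilon\in(0,1)$ and $\Gamma=n_0\Lambda/\epsilon$. Then there is a $q$-output model $m$, with steepness at most $\Gamma^C$ and at most*

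$$
1+q\exp(C\log^3\Gamma)
$$

*experts, such that $\mathbb P(|m_j(X)-u_j(X)|>\epsilon)\le\epsilon$ for every $j\in[q]$.*

The functions in Theorem 2 satisfy these assumptions with $n_0,\Lambda\le q^C$. Taking $\epsilon=q^{-2}$ gives a model with $\exp(C\log^3q)$ experts and polynomial steepness for which $\sum_j|m_j(X)-u_j(X)|\le1/q$ with probability at least $1-1/q$.

## 4 Proofs of main results

Call a smooth map $\xi:[0,1]^s\to\mathbb R^k$ *admissible* if there is a map $\mathcal G:\mathbb R^{s+k}\to\mathbb R^k$ with quadratic components such that $\mathcal G(t,\xi(t))=0$ and $\partial_\xi\mathcal G(t,\xi(t))$ is invertible for all $t$. We allow $k=0$. An *$(N,k)$-sum* on $[0,1]^s$ is a function

$$
F(t)=\sum_{z=1}^N\ell_z(t,\xi(t))\exp h_z(t,\xi(t)),
$$

where $\xi$ is admissible with values in $\mathbb R^k$, the $\ell_z$ are affine and the $h_z$ are quadratics. No coefficients are assumed bounded. Fixing some coordinates of $t$, or rescaling a subcube, gives another $(N,k)$-sum.

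Theorem 2 rests on two lemmas, which are proved in the Appendix. The first finds a curved surface along which the denominator in (1) is nearly constant while one whole block of the input moves freely.

**Lemma 1.** *Let $q$ be large. Let $h_1,\dots,h_n$ be quadratics whose gradients have norm at most $S$ on $[-1,1]^p$, and suppose that $\log(2n)\log(S+p)\le q^{1/3}/200$. Then there are $j\in[q]$, an admissible $\xi:[0,1]^d\to\mathbb R^k$ with $k\le q$, and a map $x(t)\in[-1,1]^p$ that is affine in $(t,\xi(t))$, such that:*

*(i) $x^{(j)}(t)=x^{(j)}(0)+\varrho t$ for some $\varrho\ge p^{-9}$;*

*(ii) the vector of the remaining blocks of $x(t)$ stays in an affine subspace of dimension at most $q$;*

*(iii) for some $\alpha\in\mathbb R$, we have $\alpha\le\max_zh_z(x(t))\le\alpha+4$ for all $t$.*

The second shows that the numerator alone cannot reproduce the sign of $u$ on such a surface. Put $L=d^{15}=p^{12}$ and $\delta=(32d)^{-1/2}$. Call $t\in[0,1]^d$ *regular* if each $gLt_i$ is within $\delta$ of an integer $a_i$, and in that case let $b_i(t)=\mathbf 1\{a_i\in\mathcal R\}$. For $b\in\{0,1\}^d$, let

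$$
\sigma(b)=(-1)^{\max\{i:\,b_i=1\}},\qquad\max\emptyset=0.
$$

This is the ODD-MAX-BIT function of Beigel (1994).

**Lemma 2.** *Let $d$ be large, and let $F$ be an $(N,k)$-sum on $[0,1]^d$ with $k\le d$. Suppose that $|F|\le90N$ everywhere and that $\sigma(b(t))F(t)\ge1/4$ at every regular $t$. Then $d\le C[\log(2N)+k\log d]^3$.*

### 4.1 Proof of Theorem 2

Suppose that the conclusion fails. Write $m$ in the form (1) with $h_z=\log(\mathrm{Gate}_z/\mathrm{Gate}_1)$, and apply Lemma 1. The cube swept out by $x^{(j)}(t)$ has side at least $p^{-9}\ge(L+1)p^{-22}$. After passing to a subcube and rescaling, we may therefore assume that

$$
x^{(j)}(t)=p^{-22}(r+Lt)\quad\text{for some }r\in\mathbb Z^d.
$$

Thus $Mx_i^{(j)}(t)=gr_i+gLt_i$.

Let $t$ be regular, and consider the denominator of (2) at $x^{(j)}(t)$. The terms in which $a$ is not the integer nearest to $Mx_i^{(j)}(t)$ total at most $2de^{4d}\sum_{l\ge1}e^{-8dl^2}\le3de^{-4d}$. What remains is the constant $1$ and, for each $i$ with $b_i(t)=1$, one term in $[e^{4i-1},e^{4i}]$. The ratio of all other terms to the largest is thus at most $e^{-3}/(1-e^{-4})+3de^{-4d}<1/15$. Hence

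$$
\sigma(b(t))\,u_j(x(t))\ge7/8\quad\text{at every regular }t.\tag{3}
$$

In case (a), put $\tilde m=m_j$ and $\psi=0$.

In case (b), put $\tilde m=m$. By (ii), $\sum_{j'\ne j}u_{j'}(x(t))$ is a $q^C$-Lipschitz function of at most $q$ orthonormal coordinates $s_l\in[-2\sqrt p,2\sqrt p]$, each affine in $(t,\xi(t))$. Extend it to the whole box with the same Lipschitz constant. Its tensor Bernstein polynomial, of degree $q^C$ in each of the variables $\exp(s_l/\sqrt p)$, approximates it to within $1/8$. Let $\psi(t)$ be this approximation. It is a linear combination of at most $q^{Cq}$ exponentials of affine functions of $(t,\xi(t))$.

In both cases, $|\tilde m(x(t))-\psi(t)-u_j(x(t))|\le5/8$. Define

$$
F(t)=[\tilde m(x(t))-\psi(t)]\sum_{z=1}^ne^{h_z(x(t))-\alpha}.
$$

By (1), $F$ is an $(N,k)$-sum with $n\le N\le nq^{Cq}$. By (iii), the last factor lies in $[1,e^4n]$. It follows that $|F|\le(13/8)e^4n\le90N$, and (3) gives $\sigma(b(t))F(t)\ge1/4$ at regular points. Lemma 2 now yields $q^4=d\le C(q\log q)^3$, which is false for large $q$. ∎

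### 4.2 Proof of Theorem 3

Fix $j$ and write $u_j$ in the form (1). We first build a random signed sum of exponentials that is close to $u_j$ with high probability at each fixed $x\in\mathbb X$.

If independent standard Gumbel variables $G_z$ are added to the scores, then $z$ has the largest perturbed score with probability $\mathrm{Gate}_z(x)$. Repeat this independently $T=\lceil16/\epsilon^3\rceil$ times, and average the selected experts. By Chebyshev's inequality, the average is within $\epsilon/2$ of $u_j(x)$, except with probability $\epsilon/4$.

In a given repetition, $z$ is selected when the bits $\mathbf 1\{h_{\zeta z}(x)>0\}$, $\zeta\ne z$, all vanish, where $h_{\zeta z}=h_\zeta+G_\zeta-h_z-G_z$. Replace each selection indicator by the product in [F5], with failure probability $\epsilon/(4Tn_0)$. Each product has $r\le C\log^2\Gamma$ factors, and all of them are correct except with probability $\epsilon/4$.

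Each difference $G_\zeta-G_z$ has the logistic law, whose density is bounded and whose tails are exponential. Hence, for a suitable $A\le\Gamma^C$, all of the numbers $|h_{\zeta z}(x)|$ lie in $[1/A,A]$, except with probability $\epsilon/4$.

Put $\tau=\epsilon/(4rn_0^{r+1})$. By Hoeffding's inequality, a Bernstein polynomial in $e^{h/A}$, of degree at most $CA^4\log(2/\tau)\le\Gamma^C$, takes values in $[0,1]$ and approximates $\mathbf 1\{h>0\}$ to within $\tau$ for $1/A\le|h|\le A$. Substituting it for every bit changes the average by at most $rn_0^{r+1}\tau=\epsilon/4$.

Expanding the products gives a function $\tilde u_j=\sum_l\ell_{jl}e^{h_{jl}}$ with at most $Tn_0(1+n_0\Gamma^C)^r\le\exp(C\log^3\Gamma)$ terms. Here the $\ell_{jl}$ are affine, and the $h_{jl}$ are quadratics with gradients bounded by $\Gamma^C$ on $\mathbb X$. By Fubini's theorem, the random choices can be fixed so that $\mathbb P(|\tilde u_j(X)-u_j(X)|>3\epsilon/4)\le\epsilon$.

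Finally, let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^q$, and for $\eta>0$ set

$$
m=\frac{\sum_{j,l}(\eta^{-1}\ell_{jl}\mathbf e_j)\,\eta e^{h_{jl}}}{1+\sum_{j,l}\eta e^{h_{jl}}}.
$$

This is a model of the form (1), with the required size and steepness. As $\eta\to0$, it converges uniformly on $\mathbb X$ to $(\tilde u_1,\dots,\tilde u_q)$. A sufficiently small $\eta$ completes the proof. ∎

## 5 Discussion and conclusions

The pooling argument of Nguyen et al. (2019) cannot be made efficient in the norm in which it is stated. Outputs that each have a small Gaussian gated model need not have a small joint approximant, unless its gates are extremely steep. Theorem 3 shows that this is a worst-case phenomenon. Its construction uses very large expert coefficients, so it says nothing about what estimation algorithms will find.

Lemma 2 has no restriction on parameters. With $k=0$, it shows that every unnormalized Gaussian network within $1/2$ of the single function (2) has at least $\exp(cd^{1/3})$ terms, whatever its centers, covariances and coefficients. Normalization therefore adds a great deal of power. Theorem 2 says that many outputs cannot share that power through one denominator.

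Two questions remain open. First, at polynomial steepness we locate $\log n$ only between $q^{1/3}/\log q$ and $q\log q$, up to constants. Second, the bound weakens as $S$ grows, so it does not exclude small approximants with steepness beyond $\exp(q^{c})$. Exponential bounds on weights are common in separation results (e.g., Daniely, 2017), but we have not proved a version of Theorem 2 that is free of $S$. We have not tried to optimize the polynomial sizes in (2).

## Appendix

### Proof of Lemma 1

Step 1 is related to regularity lemmas for polynomials of normal variables (cf. Kane, 2017). Step 4 is a convex-geometric counterpart of the rectangle arguments of communication complexity (cf. Impagliazzo & Williams, 2010).

Put

$$
\lambda=\log(2n),\quad B=\log(S+p),\quad K=\lceil10\lambda B\rceil,\quad\theta=(1000K\lambda)^{-1/2},\quad P=p+K.
$$

The hypothesis gives $K\le q^{1/3}/10$. We append $K$ auxiliary coordinates, write $v=(v',v'')\in\mathbb R^p\times\mathbb R^K$, and regard $h_z$ as a function of $v$ through $x=v'/(3\sqrt P)$. Its gradient at the origin and its Hessian then have norm at most $S$.

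**Step 1: removing the directions of high curvature.** For a sequence $J=(z_1,\dots,z_k)\in[n]^k$ of length $|J|=k\le K$, and for $c\in\mathbb R^k$, let

$$
f_c(v)=\sum_{i=1}^kc_i\,[h_{z_i}(v)+v_i''],\qquad\nabla f_c(v)=A_cv+b_c.
$$

For a subspace $U\subseteq\mathbb R^p\times\{0\}$, define the quadratic form

$$
Q_U(c)=\|\Pi_{U^\perp}A_c\|_F^2+|\Pi_{U^\perp}b_c|^2.
$$

The auxiliary coordinates ensure that $Q_U(c)\ge|c|^2$, so $\det Q_U\ge1$.

We construct subspaces $U_J$ that increase when $J$ is extended and satisfy

$$
\|\Pi_{U_J^\perp}A_c\|^2\le\theta^2Q_{U_J}(c)\ \text{ for all }c,\qquad\dim U_J\le400K^3.\tag{4}
$$

Start with $U_\emptyset=\{0\}$. After an index is appended to $J$, begin with the previous subspace $U$. Appending multiplies $\det Q_U$ by at most the new diagonal entry, which is at most $pS^2+S^2+1\le e^{4B}$.

While the first inequality in (4) fails, there are $c$ and a unit vector $w\in U^\perp\cap(\mathbb R^p\times\{0\})$ with $|A_cw|^2>\theta^2Q_U(c)$. Add $w$ to $U$. The form decreases everywhere, and at $c$ it is multiplied by at most $1-\theta^2$. Its determinant is therefore multiplied by at most $1-\theta^2$. Along any sequence, at most $4BK/\theta^2\le400K^3$ vectors are added. This proves (4).

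**Step 2: a generic base point.** Let $v_0$ be standard normal in $\mathbb R^P$. If $Q_{U_J}(c)=1$, then $|\Pi_{U_J^\perp}\nabla f_c(v_0)|$ has second moment one and is $\theta$-Lipschitz in $v_0$. By [F1], it lies in $[3/4,5/4]$ except with probability $2\exp[-1/(128\theta^2)]$.

For each $J$, take a $1/4$-net of the unit sphere of the norm $Q_{U_J}^{1/2}$, with at most $9^K$ points. The total failure probability over all $J$ and all net points is at most $2[9(n+1)]^Ke^{-7K\lambda}<1/2$. Also, $\mathbb P(|v_0|>2\sqrt P)\le1/4$. Fix $v_0$ outside both events.

The seminorm $c\mapsto|\Pi_{U_J^\perp}\nabla f_c(v_0)|$ is then at most $5/3$ on the whole unit sphere, and hence at least $3/4-5/12=1/3$ there. In particular, it is a norm. Since $3\theta\le1$, (4) gives

$$
\|\Pi_{U_J^\perp}A_c\|\le|\Pi_{U_J^\perp}\nabla f_c(v_0)|\quad\text{for all }J\text{ and }c.\tag{5}
$$

**Step 3: nearly flat leaves.** Put $\rho=P^{-5}$, and use the local coordinate $y$ given by $v=v_0+\rho y$, on the ball $\mathbb B=\{|y|\le4\sqrt P\}$. The corresponding points $x$ lie in the unit ball. Put $\eta_0=4\rho\sqrt P$ and $\eta=8\sqrt P\eta_0=32P^{-4}$.

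Let $N_J=\{\Pi_{U_J^\perp}\nabla f_c(v_0):c\in\mathbb R^{|J|}\}$, which has dimension $|J|$, and let $W_J=(U_J+N_J)^\perp$. Define the quadratic map $\Psi_J:\mathbb R^P\to N_J$ by

$$
\nu^\top\Psi_J(y)=f_c(v_0+\rho y)/\rho\quad\text{when }\nu=\Pi_{U_J^\perp}\nabla f_c(v_0).
$$

The gradient of the right side, projected onto $U_J^\perp$, is $\nu+\rho\Pi_{U_J^\perp}A_cy$. Hence (5) shows that, for $y,y'\in\mathbb B$ with $y'-y\perp U_J$,

$$
|\Psi_J(y')-\Psi_J(y)-\Pi_{N_J}(y'-y)|\le\eta_0|y'-y|\le\eta.\tag{6}
$$

A *$J$-leaf* is a nonempty level set of $y\mapsto(\Pi_{U_J}y,\Psi_J(y))$ in $\mathbb B$. Write $Jz$ for $J$ extended by $z$. Then $W_{Jz}\subseteq W_J$, and each $Jz$-leaf lies in a $J$-leaf. The $J$-leaf through a point $y$ has three further properties.

- **(L1)** It lies within distance $\eta$ of $y+W_J$, by (6).
- **(L2)** If $w\in W_J$ and $|y+w|\le3\sqrt P$, then it contains $y+w+\xi$ for some $\xi\in N_J$ with $|\xi|\le\eta$. Indeed, by (6), the map $\xi\mapsto\xi-\Psi_J(y+w+\xi)+\Psi_J(y)$ is a contraction of the $\eta$-ball of $N_J$.
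- **(L3)** If $z$ occurs in $J$, then $h_z$ varies by at most $1$ on it. Indeed, some $h_z+v_i''$ is constant there, and $v_i''$ varies by at most $8\rho\sqrt P$.

**Step 4: bisection.** Let $\Phi=\max_zh_z$ and $\varepsilon=P^{-2}$. For an affine subspace $\mathsf A$, let $\gamma_{\mathsf A}$ be the probability law on $\mathsf A$ with density proportional to $e^{-|y|^2/2}$. A *state* consists of:

- a sequence $J$ and a translate $\mathsf A$ of $W_J$;
- a $J$-leaf $\mathsf L$ that lies within distance $|J|\eta$ of $\mathsf A$;
- a convex set $E\subseteq\mathsf A\cap\{|y|\le2\sqrt P\}$, whose *mass* $\mu=\gamma_{\mathsf A}(E)$ is positive;
- numbers $\alpha,\beta$ such that $\Phi\ge\alpha$ on $\mathsf L$, and $\Phi\le\beta$ at all points of $\mathsf L$ within distance $\varepsilon$ of $E$.

Let $\mathrm{pr}$ be the orthogonal projection onto $\mathsf A$. By (L2), $E\subseteq\mathrm{pr}(\mathsf L)$. Initially $J$ is empty, $\mathsf A=\mathbb R^P$, $\mathsf L=\mathbb B$ and $E=\{|y|\le2\sqrt P\}$. Then $\mu\ge1/2$, and we can take $\beta-\alpha\le2S$.

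For $z\in[n]$ and $y\in\mathsf A$, let $\mu_z(y)=\gamma_{y+W_{Jz}}(E)$. This function is invariant under translation by $W_{Jz}$, and it is log-concave by [F2].

To *slice* at $z\in[n]$ and $y\in\mathsf L$ means to replace $J$ by $Jz$, $\mathsf A$ by $\mathrm{pr}(y)+W_{Jz}$, $\mathsf L$ by the $Jz$-leaf through $y$, and $E$ by its intersection with the new $\mathsf A$. By (L1), this gives a state of mass $\mu_z(\mathrm{pr}(y))$, provided that this number is positive.

A *round* begins with the following preparation. As long as $\mu_z>2\mu$ at some point of $E$ for some $z$, slice at $z$ and at a point of $\mathsf L$ that projects there. Each such slice more than doubles the mass. Afterwards, $\mu_z\le2\mu$ on $\mathsf A$ for all $z$. Now put $\vartheta=(\alpha+\beta)/2$, and define the convex sets

$$
\mathsf C_z=\{y\in\mathsf A:\mu_z(y)\ge\mu/(2n)\}.
$$

*Case 1: some $z$ and $y\in\mathsf L$ satisfy $h_z(y)\ge\vartheta$ and $\mathrm{pr}(y)\in\mathsf C_z$.* Slice at $z$ and $y$. The new mass is at least $\mu/(2n)$. By (L3), we may replace $\alpha$ by $\vartheta-1$.

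*Case 2: there is no such pair.* Then $\Phi(y)<\vartheta$ whenever $y\in\mathsf L$ and $\mathrm{pr}(y)\in\bigcap_z\mathsf C_z$. By Fubini's theorem, $\gamma_{\mathsf A}(E\setminus\mathsf C_z)\le\mu/(2n)$. So $E_1=E\cap\bigcap_z\mathsf C_z$ has mass at least $\mu/2$. Let $Y$ have law $\gamma_{\mathsf A}(\cdot\mid E_1)$, and let $o=\mathbb EY$.

We claim that each $\mathsf C_z$ contains the ball in $\mathsf A$ of radius $1/4$ about $o$. Otherwise, separation gives a unit vector $\nu\in W_J$ with $\nu^\top(y-o)\le1/4$ on $\mathsf C_z$. Since $\mathsf C_z$ is invariant under $W_{Jz}$, we have $\nu\perp W_{Jz}$. Since $\mu_z\le2\mu$, the density of $\nu^\top Y$ is at most $4/\sqrt{2\pi}<2$. A nonnegative variable with this density bound has mean greater than $1/4$. But $1/4-\nu^\top(Y-o)$ is such a variable and has mean $1/4$. This proves the claim.

Replace $E$ by $E'=(1-4\varepsilon)E_1+4\varepsilon o\subseteq E_1$. By the claim and convexity, every point of $\mathsf A$ within $\varepsilon$ of $E'$ belongs to every $\mathsf C_z$. We may therefore replace $\beta$ by $\vartheta$. The homothety has Jacobian at least $(1-4\varepsilon)^P$ and increases $|y|^2$ by at most $16\varepsilon P$. The new mass is thus at least $(1-4\varepsilon)^Pe^{-8\varepsilon P}\mu/2\ge\mu/4$.

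In either case, the mass is divided by at most $4n$, and the gap $\beta-\alpha$ becomes at most $(\beta-\alpha)/2+1$. Perform $R=\lceil\log_2(S+p)\rceil$ rounds. The mass never exceeds one, so there are at most $1+R\log_2(4n)$ preparatory slices in total. Hence

$$
|J|\le1+R\log_2(8n)\le K-1
$$

throughout, and all of the objects used above are defined. The final state has $\beta-\alpha\le4$ and $\mu\ge\frac12(4n)^{-R}\ge e^{-K}$.

**Step 5: a free block.** In the final state, let $Y$ have law $\gamma_{\mathsf A}(\cdot\mid E)$ and mean $o$. By [F3], the covariance of $Y$ on $W_J$ has at most $11K$ eigenvalues below $1/2$. Let $W'\subseteq W_J$ be the span of the other eigenvectors. For each unit vector $\nu\in W_J$, [F2] gives

$$
\sup_{y\in E}\nu^\top(y-o)\ge\operatorname{sd}(\nu^\top Y)\ge|\Pi_{W'}\nu|/\sqrt2.
$$

By convexity, $E$ contains $o+w$ for every $w\in W'$ with $|w|\le1/2$.

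Let $V$ be the orthogonal complement of $W'$ in $\mathbb R^P$. Then $\dim V\le400K^3+12K\le q/2$. Let $\Pi_j$ project onto block $j$. Since $\sum_j\operatorname{tr}(\Pi_j\Pi_V)\le q/2$, some $j$ has $\operatorname{tr}(\Pi_j\Pi_V)\le1/2$. For this $j$, the symmetric operator $\Pi_V(I-\Pi_j)$ on $V$ has all eigenvalues at least $1/2$. Composing its inverse with $I-\Pi_j$ gives a linear map $T:V\to\mathbb R^P$ with

$$
\Pi_VT=\mathrm{id}_V,\qquad\Pi_jT=0,\qquad\|T\|\le2.
$$

For $t\in[0,1]^d$, let $\iota t$ have $j$th block $t/(6d)$ and all other coordinates zero. Then $w(t)=\iota t-T\Pi_V\iota t$ lies in $W'$ and has norm at most $1/2$, so $o+w(t)\in E$. Choose $y_*\in\mathsf L$ with $\mathrm{pr}(y_*)=o$, and put

$$
y(t,\xi)=y_*+w(t)+T\xi,\qquad\xi\in N_J\subseteq V.
$$

Since $T\xi-\xi\in W'\subseteq W_J$, the difference $y(t,\xi)-y_*$ is orthogonal to $U_J$, and its projection onto $N_J$ is $\xi$. Let $\mathcal G(t,\xi)=\Psi_J(y(t,\xi))-\Psi_J(y_*)$, which is quadratic. By (6), the map $\xi\mapsto\xi-\mathcal G(t,\xi)$ is a contraction of the $\eta$-ball of $N_J$, with constant $2\eta_0$. Its fixed point $\xi(t)$ is continuous in $t$, and $\partial_\xi\mathcal G$ is invertible there. By the implicit function theorem, $\xi$ is admissible, with $k=|J|\le q$.

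The point $y(t,\xi(t))$ lies on $\mathsf L$, within distance $(K+2)\eta\le\varepsilon$ of $E$. Let $x(t)$ be the corresponding input. Property (iii) holds because $\beta-\alpha\le4$. Property (i) holds with $\varrho=\rho/(18d\sqrt P)\ge p^{-9}$. Property (ii) holds because the coordinates outside block $j$ move within a translate of $T(V)$. ∎

### A Fourier bound for sums of Gaussians

The next lemma is a quantitative form of the shifted partial derivative method of Kayal (2012). Put

$$
G=8d^2g^2,\qquad\kappa=32G^2,\qquad w(t)=\big[1-(2t-1)^{2d^2}\big]^\kappa,\qquad D=1+d\kappa(2d+1).
$$

Since $g=O(d^2)$, we have $\deg w+D=O(d^{14})$, which is less than $L$ for large $d$. Write $\hat f(\omega)=\int_{[0,1]^s}f(t)e^{-2\pi\mathrm i\omega^\top t}\,dt$.

**Lemma 3.** *Let $d$ be large, $1\le s\le d$ and $k\le d$. Let $F$ be an $(N,k)$-sum on $[0,1]^s$, and let $f(t)=F(t)\prod_{i=1}^sw(t_i)$. Then*

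$$
\sum_{l\in\{-G,\dots,G\}^s}|\hat f(Ll)|\le3\cdot45^s\sqrt{NL^k}\,\|F\|_\infty.
$$

*Proof.* Assume that $\|F\|_\infty=1$, and call the left side $\Theta$. We bound $\Theta$ by the diagonal of a matrix of low rank.

Let $\varphi(y)=[1-y^2/(16G^2)]^{16G^2}$, which has degree $\kappa$. Then $0\le\varphi(y)\le e^{-y^2}$ for $|y|\le4G$, and $\varphi(y)\ge1/4$ for $|y|\le1$.

For $r\in\{0,\dots,L-1\}^s$, let $\tau_r(t)$ be the product over $i$ of the Taylor polynomials of degree $40L-1$ of $e^{2\pi\mathrm ir_it_i}$. Each factor has error at most $(2\pi L)^{40L}/(40L)!\le2^{-40L}$ on $[0,1]$. Hence $|\tau_r(t)-e^{2\pi\mathrm ir^\top t}|\le(2G+1)^{-s}$ on the cube.

For $l\in\{-G,\dots,G\}^s$, define

$$
f_{l,r}=\prod_{i=1}^s\varphi\Big(\frac{\partial_i}{2\pi\mathrm iL}-l_i\Big)(\tau_rf).
$$

Let $\Omega$ be the set of frequencies $Ll+r$. Let $\mathbf A$ be the square matrix whose entry in row $Ll+r$ and column $\omega\in\Omega$ is $\hat f_{l,r}(\omega)$. Since $w$ vanishes to order $\kappa$ at $0$ and $1$, integration by parts gives

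$$
\hat f_{l,r}(\omega)=\widehat{\tau_rf}(\omega)\prod_{i=1}^s\varphi(\omega_i/L-l_i).
$$

The diagonal entry in row $Ll+r$ therefore has modulus at least $4^{-s}[\,|\hat f(Ll)|-(2G+1)^{-s}]$. Also, $|\tau_rf|\le2$, and $\sum_{a\in\mathbb Z}e^{-2(y-a)^2}\le3$ for all $y$. With Parseval's identity, we obtain

$$
\sum_{\omega\in\Omega}|\mathbf A_{\omega\omega}|\ge(L/4)^s(\Theta-1),\qquad\|\mathbf A\|_F^2\le4(3L)^s.\tag{7}
$$

To bound the rank, let $\Delta=\det\partial_\xi\mathcal G$, with $\Delta=1$ if $k=0$. This polynomial has degree at most $k$ and does not vanish on the graph of $\xi$. By Cramer's rule, differentiation in $t_i$ along the graph is $\Delta^{-1}$ times a vector field in $(t,\xi)$ whose coefficients are polynomials of degree at most $k$. Induction on the order $|\beta|$ gives

$$
\partial^\beta F=\Delta^{-2|\beta|}\sum_{z=1}^N\mathcal P_{z,\beta}(t,\xi)\,e^{h_z(t,\xi)},\qquad\deg\mathcal P_{z,\beta}\le1+|\beta|(2k+1).
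$$

Only orders $|\beta|\le d\kappa$ occur in $f_{l,r}$. By Leibniz's rule, each $\Delta^{2d\kappa}f_{l,r}$ is thus a linear combination of functions $t^a\xi^{a'}e^{h_z}$, where each $a_i<40L+\deg w+D\le41L$ and each $a'_i\le D<L$. Therefore $\operatorname{rank}\mathbf A\le N(41L)^sL^k$.

The sum of the moduli of the diagonal entries is at most the trace norm, which is at most $\sqrt{\operatorname{rank}\mathbf A}\,\|\mathbf A\|_F$. By (7), $\Theta\le1+2(4\sqrt{123})^s\sqrt{NL^k}$, and the result follows. ∎

### Proof of Lemma 2

We turn $F$ into a polynomial of low degree on $\{0,1\}^d$, in the spirit of the block composition method of Shi & Zhu (2009). We may assume that $N\le e^{d/4}$, since otherwise the conclusion is immediate.

**Step 1: averaging.** Let $\mathcal K(y)$ be the multiple of $\cos^{2G}(\pi y)$ with integral one over a period. It is a trigonometric polynomial of degree $G$, and its normalizing constant is at most $2G+1$. At distance at least $\delta/g$ from the integers,

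$$
\mathcal K(y)\le(2G+1)e^{-4G\delta^2/g^2}=(2G+1)e^{-d}.\tag{8}
$$

Let $\nu_1(y)$ be the average of $\mathcal K(y-a/g)$ over the nonzero squares $a$ modulo $g$, and let $\nu_0(y)$ be the average over the nonsquares. For $b\in\{0,1\}^d$, define

$$
\bar F(b)=\int_{[0,1]^d}F(t)\prod_{i=1}^dw(t_i)\,\nu_{b_i}(Lt_i)\,dt.
$$

Each $\nu_{b_i}(Lt_i)$ is a probability density on $[0,1]$ with period $1/L$. It gives mass at least $1-1/(4d)$ to the interval $[1/(16d),1-1/(16d)]$, on which $w\ge1-\kappa e^{-d/4}\ge1-1/(4d)$. So the measure against which $F$ is integrated has total mass in $[1/2,1]$.

By (8), outside a set of mass $d(2G+1)e^{-d}\le e^{-d/2}$, the point $t$ is regular and $b(t)=b$. Consequently,

$$
\sigma(b)\bar F(b)\ge1/8-91Ne^{-d/2}\ge1/10,\qquad|\bar F(b)|\le90N.
$$

**Step 2: truncation.** Put $\bar\nu=(\nu_1+\nu_0)/2$ and $\chi=(\nu_1-\nu_0)/2$. Then $\bar F(b)=\sum_{I\subseteq[d]}c_I\prod_{i\in I}(2b_i-1)$, where

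$$
c_I=\int F(t)\prod_{i\in I}w(t_i)\chi(Lt_i)\prod_{i\notin I}w(t_i)\bar\nu(Lt_i)\,dt.
$$

The trigonometric polynomial $\chi$ has degree at most $G$. By [F4], its coefficients have modulus at most $\sqrt g/(g-1)\le1/(90d)$. For nonempty $I$, fix the coordinates outside $I$, expand each factor $\chi$ in its Fourier series, and apply Lemma 3. This gives

$$
|c_I|\le270N\sqrt{NL^k}\,(2d)^{-|I|}.
$$

Let $s_0=\lceil\log_2(5400N\sqrt{NL^k})\rceil$. There are at most $d^s$ sets of size $s$, so $\sum_{|I|>s_0}|c_I|\le1/20$. Dropping these terms leaves a polynomial $\mathcal P$ of degree at most $s_0$ with

$$
1/20\le\sigma(b)\mathcal P(b)\le91N\quad\text{for all }b\in\{0,1\}^d.\tag{9}
$$

**Step 3: doubling.** This step is the argument of Beigel (1994). Put $r=4s_0^2+1$, and divide $[d]$ into $\lfloor d/(2r)\rfloor$ consecutive groups of length $2r$, ignoring any remainder. Start at $b=0$, and treat the groups in increasing order.

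The next group contains $r$ indices such that setting any one of them to $1$ reverses $\sigma$. We claim that some setting of these $r$ bits more than doubles $|\mathcal P|$. Otherwise, set each of them to $1$ independently with probability $y$, and let $f(y)$ be the expected value of $\mathcal P$. Then $f$ has degree at most $s_0$, and $|f|\le2|\mathcal P(b)|$ on $[0,1]$. By (9), each single change reverses the sign of $\mathcal P$, so $|f'(0)|\ge r|\mathcal P(b)|$. This contradicts [F4], and proves the claim.

After all groups have been treated, (9) gives $2^{\lfloor d/(2r)\rfloor}\le1820N$. Hence $d\le Cs_0^3\le C[\log(2N)+k\log d]^3$. ∎
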